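# Exact Selective Inference with a Vanishing Loss of Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panigrahi, Fry and Taylor obtain an exact pivot after the randomized LASSO by conditioning on more than the selected model and signs, which costs power. We show that this cost can be made arbitrarily small. We construct a single statistic, shared by all targets and all models for the response, given which the adjustment for selection is an explicit function of the data. The resulting pivot is exactly uniform for every number $m$ of steps in the construction. Its power is within $O(p/m)$ of that of the best exact selective test. For every response vector, its mean interval length is within a factor $1+O(p/m)$ of the length without extra conditioning. These bounds depend on a condition number, but not on the signal, the scale of the randomization or the rarity of the selection. We also exhibit well-conditioned designs on which the earlier pivot degenerates to data splitting, while ours attains the length of the unadjusted interval.

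## 1 Introduction

Lee et al. (2016) showed that conditioning on the model and signs chosen by the LASSO yields exact intervals in Gaussian regression. These intervals can have infinite expected length (Kivaranovic and Leeb, 2021). Randomizing the selection removes this defect (Tian and Taylor, 2018; Kivaranovic and Leeb, 2024). The conditional law of the data then involves the Gaussian measure of a high-dimensional polyhedron, for which no formula is available.

Panigrahi and Taylor (2023) approximate this measure and lose exactness. Panigrahi, Fry and Taylor (2024, Theorem 3.1), hereafter PFT, keep exactness by conditioning until only a line segment of the polyhedron remains. They assess the resulting loss of power by simulation.

That loss can be the entire advantage over data splitting. The table shows limiting interval lengths, relative to the unadjusted interval, for the designs of Theorem 3.4 with $r^2=1/2$. The entries are proved limits.

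| Split proportion | Splitting | PFT | Any line | This paper |
|---|---|---|---|---|
| 0.5 | 1.41 | 1.41 | at least 1.22 | 1 |
| 0.8 | 2.24 | 2.24 | at least 1.73 | 1 |
| 0.9 | 3.16 | 3.16 | at least 2.34 | 1 |

In this paper we condition on a different kind of statistic. It consists of the random numbers that drive an unbiased estimator of the selection probability, reconstructed from the observed LASSO solution. Given these numbers, the estimator is the exact adjustment for selection. The numbers themselves say almost nothing about the data.

Section 2 gives background and a warm-up. Section 3 constructs the pivot, bounds its loss, and shows that conditioning on a line cannot match it. Section 4 treats further examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Background

### 2.1 Preliminaries

Write $\phi(\cdot;\nu,\Sigma)$ for a Gaussian density, $\phi$ for the standard one in any dimension, and $\Phi$ for the standard normal distribution function. Throughout, $C$ is a universal constant and $C_\alpha$ depends only on $\alpha$. Both may change from line to line.

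Let $y\in\mathbb R^n$ be the response, $X\in\mathbb R^{n\times p}$ a fixed design, and $w\sim N(0,\Omega)$ independent of $y$. The randomized LASSO is
$$\hat b=\arg\min_b\ \tfrac12\|y-Xb\|^2+\tfrac{\lambda_0}2\|b\|^2+\lambda\|b\|_1-w^\top b .$$
We assume that $\lambda>0$ and that $\Omega$ and $X^\top X+\lambda_0I$ are positive definite. Let $E$ and $S$ be the support and active signs of $\hat b$. Fix an outcome $\mathcal A=\{E=\mathcal E,S=\mathcal S\}$, list the active coordinates first, and put
$$x=\begin{pmatrix}O\\U\end{pmatrix}=\begin{pmatrix}X_{\mathcal E}^\top X_{\mathcal E}+\lambda_0I&0\\X_{\mathcal E^c}^\top X_{\mathcal E}&\lambda I\end{pmatrix}^{-1}\left\{X^\top y+w-\lambda\begin{pmatrix}\mathcal S\\0\end{pmatrix}\right\}.$$
By the KKT conditions, $\mathcal A$ equals $\{\operatorname{diag}(\mathcal S)O>0,\ \|U\|_\infty<1\}$ up to a null set. On this event $O$ is the active solution and $U$ the inactive subgradient. Thus
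$$\mathcal A=\{x\in\mathcal K\},\qquad x\mid y\sim N(\nu(y),A^{-1}),\tag{1}$$
where $\mathcal K$ is a product of open intervals and $\nu$ is affine.

We rescale the coordinates of $x$ so that $\gamma^{-1}I\preceq A\preceq I$. Here $\gamma$ may be taken to be the condition number of $A$ under any chosen diagonal scaling. The selection probability is
$$h(y)=\mathbb P(\mathcal A\mid y)=\int_{\mathcal K}\phi(x;\nu(y),A^{-1})\,dx .$$

In the *Gaussian model*, $y\sim N(\mu,\sigma^2I)$ with $\sigma$ known and $\mu\in\mathbb R^n$ arbitrary. The target is $c^\top\mu$, where $c\neq0$ depends on the outcome. The $j$th selected coefficient has $c=X_{\mathcal E}(X_{\mathcal E}^\top X_{\mathcal E})^{-1}e_j$. With $\bar c=c/\|c\|$, we use standard units:
$$T=\bar c^\top y/\sigma,\qquad\theta=\bar c^\top\mu/\sigma,\qquad\Gamma=y-\sigma T\bar c,\qquad y(t)=\Gamma+\sigma t\bar c .$$

### 2.2 Existing work

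**The ideal pivot.** Conditioning on $\Gamma$ removes the nuisance parameters. Given $(\mathcal A,\Gamma)$, the density of $T$ is $p_\theta(t)\propto\phi(t-\theta)h(y(t))$, which gives the pivot
$$\mathcal P^*(\vartheta)=\int_{-\infty}^Tp_\vartheta(t)\,dt .$$
Its one-sided tests are the most powerful among exact selective tests (Fithian, Sun and Taylor, 2014). It requires the $p$-dimensional integral $h$.

**The pivot of PFT.** PFT also condition on $U$ and on all but one linear combination of $O$, chosen separately for each target. Then $x$ ranges over a segment, and the integral reduces to a difference of two values of $\Phi$.

### 2.3 Warm-up

Let $p=1$, so that $x\mid y\sim N(\nu(y),1)$ and $\mathcal A=\{x>0\}$. Conditioning on $x$ amounts to data splitting. Consider instead the quantile level $u$ of $x$ in its truncated normal law. Given $y$ and $\mathcal A$, it is uniform. Conditioning on $u$ therefore costs nothing, although $(y,u)$ determines $x$.

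For $p>1$, we can compute quantile levels $u\in(0,1)^p$ under a product density $g_y$ on $\mathcal K$. If $x_y(u)$ is the point with these levels, a change of variables gives
$$\mathbb P(\mathcal A,\ u\in du\mid y)=\frac{\phi(x_y(u);\nu(y),A^{-1})}{g_y(x_y(u))}\,du .$$
The ratio is an importance sampling estimate of $h(y)$ from one draw. Once we condition on $u$, it is the exact adjustment for selection. The variability of the estimate thus affects only power. We reduce that variability by annealing.

### 2.4 Connections with other work

Liu (2023) computes the conditional pivot by quasi-Monte Carlo, Liu and Panigrahi (2025) learn a transport map, and He and Liu (2026) use pseudo-marginal sampling. These methods become exact as their numerical error vanishes. Gaussian measures of convex sets can also be approximated in polynomial time by annealing (Cousins and Vempala, 2018).

With a finite budget, Besag and Clifford (1989) give valid Monte Carlo tests of a single null hypothesis, and Fithian, Sun and Taylor (2014, Section 5.2) discuss their selective use. Harrison (2012) obtains conservative confidence sets from one importance sample by including the observed point. Our construction shares the idea of placing the observation inside the simulation. It yields an exact conditional law of the whole response, under any model, with a loss bounded uniformly over responses.

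The computational ingredients are borrowed. Annealed importance sampling is due to Neal (2001), and Grosse, Ghahramani and Adams (2015) run it backwards from an exact draw. Weighting an estimator's random numbers by its value is the basis of pseudo-marginal methods (Andrieu and Roberts, 2009). Our transitions use a Hubbard–Stratonovich augmentation, which Zheng and Duan (2023) apply to truncated Gaussians. To our knowledge, the use of the reconstructed numbers as a conditioning statistic is new, as are Theorems 3.2 and 3.4.

## 3 Exact selective inference with the LASSO

### 3.1 Conditioning event

Let $x^*=x^*(y)$ maximize $\phi(\cdot;\nu(y),A^{-1})$ over the closure of $\mathcal K$. Put
$$\rho=A(x^*-\nu(y)),\qquad\mathcal K_y=\mathcal K-x^*=\prod_k(l_k^-,l_k^+).$$
Fix an integer $m\ge1$, and let $B=I-A$ and $B_i=(iB/m)^{1/2}$. Define $\Psi:\mathbb R^p\times\mathbb R^p\to\mathcal K_y$ by
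$$\Psi_k(\xi,\zeta)=\xi_k+\Phi^{-1}\big[\{1-\Phi(\zeta_k)\}\Phi(l_k^--\xi_k)+\Phi(\zeta_k)\Phi(l_k^+-\xi_k)\big].$$
If $\zeta\sim N(0,I)$, then $\Psi(\xi,\zeta)$ has the law $N(\xi,I)$ truncated to $\mathcal K_y$.

For $d=(\zeta_0,g_1,\zeta_1,\dots,g_{m-1},\zeta_{m-1})\in\mathbb R^{(2m-1)p}$, define a path by
$$v_0=\Psi(-\rho,\zeta_0),\qquad z_i=B_iv_{i-1}+g_i,\qquad v_i=\Psi(B_iz_i-\rho,\zeta_i)\quad(1\le i<m),\tag{2}$$
and set
$$\hat h(y;d)=h_0(y)\exp\Big\{\frac1{2m}\sum_{i=0}^{m-1}v_i^\top Bv_i\Big\},\tag{3}$$
where
$$h_0(y)=\phi(x^*;\nu(y),A^{-1})\prod_k\frac{\Phi(l_k^++\rho_k)-\Phi(l_k^-+\rho_k)}{\phi(\rho_k)} .$$
Once $B^{1/2}$ is known, an evaluation of (3) takes one box-constrained quadratic program, $O(mp^2)$ arithmetic operations and $O(mp)$ evaluations of $\Phi$ and $\Phi^{-1}$.

The conditioning statistic $D$ is generated once, at the observed $y$.

1. Set $v_{m-1}=x-x^*$, using the observed $x$.
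2. For $i=m-1,\dots,1$, draw $z_i\sim N(B_iv_i,I)$, and then draw $v_{i-1}$ from $N(B_iz_i-\rho,I)$ truncated to $\mathcal K_y$.
3. Let $D$ be the unique $d$ for which (2) reproduces this path.

Step 3 is explicit, because each equation in (2) can be solved for $g_i$ or $\zeta_i$.

### 3.2 Pivot

**Theorem 3.1.** *For every $m\ge1$, every $y$ and every Borel set $F$,*
$$\mathbb P(\mathcal A,\ D\in F\mid y)=\int_F\hat h(y;d)\,\phi(d)\,\mathrm dd .\tag{4}$$
*Hence, whatever the law $P$ of $y$, its law given $\mathcal A$ and $D$ is proportional to $\hat h(y;D)P(dy)$. In the Gaussian model, define*
$$\mathcal P_m(\vartheta)=\frac{\int_{-\infty}^T\phi(t-\vartheta)\,\hat h(y(t);D)\,dt}{\int_{-\infty}^\infty\phi(t-\vartheta)\,\hat h(y(t);D)\,dt}.$$
*Then $\mathcal P_m(\theta)\sim\mathrm{Unif}(0,1)$ given $(\mathcal A,\Gamma,D)$. Almost surely, $\mathcal P_m$ is continuous and strictly decreasing from $1$ to $0$.*

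As in PFT, the pivot is a ratio of one-dimensional integrals of an explicit function. The set
$$\mathcal C_m=\{\vartheta:\alpha/2\le\mathcal P_m(\vartheta)\le1-\alpha/2\}$$
is an interval with conditional coverage exactly $1-\alpha$. Let $\mathcal C^*$ be the corresponding interval from $\mathcal P^*$.

Our main result bounds the price of conditioning on $D$. Write $\mathbb Q_y$ for the law of $D$ given $y$ and $\mathcal A$, and $\mathbb E_y$ for its expectation.

**Theorem 3.2.** *Suppose that*
$$\varepsilon:=\frac{\gamma^2\,p\,\log(e\gamma)}m\le2^{-14}.$$

*(a) For all $y,y'\in\mathbb R^n$, $\mathrm{KL}(\mathbb Q_y\|\mathbb Q_{y'})\le C\varepsilon$. Under any law of $y$, the mutual information of $y$ and $D$ given $\mathcal A$ is at most $C\varepsilon$.*

*(b) For all $y$, $c$, $\vartheta$ and $s>0$,*
$$\mathbb Q_y\big\{|\operatorname{logit}\mathcal P_m(\vartheta)-\operatorname{logit}\mathcal P^*(\vartheta)|\ge s\big\}\le16\,e^{-s/(32\sqrt\varepsilon)} .$$

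*(c) For all $y$, $c$ and $\alpha\le1/2$,*
$$(1-C\varepsilon)\,|\mathcal C^*|\le\mathbb E_y|\mathcal C_m|\le(1+C\varepsilon)\,|\mathcal C^*| .$$
*The root mean square distance between corresponding endpoints is at most $C\sqrt\varepsilon\,|\mathcal C^*|$.*

*(d) In the Gaussian model, take any test, possibly randomized, whose rejection probability given $\mathcal A$ equals $\alpha$ whenever $\theta=\vartheta$. At every $\mu$ with $\theta>\vartheta$, its power given $\mathcal A$ exceeds that of the test $\{\mathcal P_m(\vartheta)>1-\alpha\}$ by at most $C_\alpha\varepsilon$. The same holds for $\theta<\vartheta$ and the test $\{\mathcal P_m(\vartheta)<\alpha\}$.*

**Remark 1.** No bound involves $\mathbb P(\mathcal A)$ or $\mu$. Multiplying $\Omega$ by a constant leaves $\gamma$ unchanged, so the bounds also hold under arbitrarily weak randomization. Part (b) controls the relative error of small p-values. The competitors in (d) include the tests of PFT and those from any other exact pivot.

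### 3.3 Pivot for the carving covariance

PFT mimic selection on a fraction $\pi$ of the sample by taking $\lambda_0=0$ and $\Omega=\tau^2X^\top X$, with $\tau^2=\sigma^2(1-\pi)/\pi$. Equivalently, one runs the LASSO on $\tilde y=y+\tau\tilde w$, where $\tilde w\sim N(0,I_n)$. In this case only the selected columns matter, and we may allow $p>n$.

**Corollary 3.3.** *In this scheme, suppose that the LASSO solution is unique, $X_{\mathcal E}$ has full column rank, and $c$ lies in its column span. Apply Section 3.1 to $O$ alone. Then the assertions about $\mathcal P_m$ in Theorem 3.1, and all of Theorem 3.2, hold with $|\mathcal E|$ in place of $p$ and with $\gamma$ the condition number of $X_{\mathcal E}^\top X_{\mathcal E}$.*

### 3.4 Choice of conditioning

PFT note that their segment could point in other directions, and leave the best choice open. We show that no choice avoids a substantial loss.

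In the scheme of Section 3.3, let $a\in\mathbb R^n$ be a unit vector that may depend on $(E,S,\Gamma)$. The *line pivot* with direction $a$ is the distribution function of $T$ given $E$, $S$, $\Gamma$ and $(I-aa^\top)\tilde y$. The pivot of PFT has $a=\bar c$. The alternatives in their Section 3.4 have $a$ in the span of $X_E$.

Fix $r\in(0,1)$, $\lambda$, $\tau$ and $\alpha$, and let $\sigma=1$. For $n=p=q+1$, take
$$X_1=\sqrt{1-r^2}\,e_1+\frac r{\sqrt q}\sum_{k\ge2}e_k,\qquad X_k=e_k\ \ (k\ge2),\qquad\mu=qX_1+(\log q)^{1/4}\sum_{k\ge2}X_k .$$
The eigenvalues of $X^\top X$ lie in $[1-r,1+r]$.

**Theorem 3.4.** *As $q\to\infty$, the first feature is selected with probability tending to one. Consider intervals for its coefficient in the selected model, and divide their lengths by the unadjusted length $2\Phi^{-1}(1-\alpha/2)$.*

*(a) For the pivot of PFT, the ratio tends in probability to $\sqrt{1+\tau^{-2}}$.*

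*(b) For every sequence of line pivots, the ratio is at least $\sqrt{1+r^2\tau^{-2}}-o_P(1)$.*

*(c) For the interval $\mathcal C_m$ of Corollary 3.3 with $m/q\to\infty$, the ratio tends in probability to $1$.*

The limit in (a) is the ratio for the splitting method of Rasines and Young (2023). It is also the largest ratio permitted by the bound of Kivaranovic and Leeb (2024).

## 4 More examples

### 4.1 General setup

Theorems 3.1 and 3.2 use only the representation (1). They therefore cover randomized marginal screening with signs, where $x=X^\top y+w$. They also cover several independently randomized queries, by stacking the vectors $x$. Affinity of $\nu$ is needed only in parts (c) and (d) of Theorem 3.2.

### 4.2 Dropping signs

Let $\mathcal A$ be a union of outcomes with the same $\mathcal E$ and different signs, and generate $D$ for the outcome that occurred. Summing (4) shows that Theorem 3.1 holds with $\hat h=\sum_{\mathcal S}\hat h_{\mathcal S}$.

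The ratio $\hat h/h$ is a convex combination of the ratios $\hat h_{\mathcal S}/h_{\mathcal S}$. By convexity it satisfies (5) below, so parts (a) and (b) of Theorem 3.2 remain true. The cost grows with the number of sign vectors. Dropping the sign of the target coefficient doubles it.

### 4.3 A version without simulation

For $m=1$ nothing is simulated, and $B$ need not be positive semidefinite. In this case rescale so that $I\preceq A\preceq\gamma I$. For an integer $N\ge1$, let $D_N$ be the fractional part of $N\Phi(D)$, taken coordinatewise.

**Proposition 4.1.** *The conclusions of Theorem 3.1 about the conditional law and the pivot hold with $D_N$ in place of $D$ and*
$$\bar h(y;D_N)=N^{-p}\sum_{k\in\{0,\dots,N-1\}^p}\hat h\big(y;\Phi^{-1}\{(k+D_N)/N\}\big)$$
*in place of $\hat h$. Almost surely, $\sup_y|\bar h(y;D_N)/h(y)-1|\le p\gamma^{p/2}/N$.*

Like the pivot of PFT, this one is a deterministic function of $(y,w)$. It has $N^p$ terms, so it suits only small dimensions.

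## 5 Discussion

Exact inference after the randomized LASSO can be made as powerful as the ideal procedure, up to any $\varepsilon>0$. The integrand of the pivot costs a number of operations polynomial in $p$, $\gamma$ and $1/\varepsilon$, and one conditioning statistic serves every target.

The result has limits. Our integrand is more expensive than that of PFT, and for a fixed $m$ we do not claim greater power in every problem. The constants are not optimized, and we report no numerical experiments. The Gaussian pivot assumes a known $\sigma$, as does the theorem of PFT. We have not tried to reduce the dependence on $\gamma$ to a logarithmic one.

## References

- Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Ann. Statist.* 37.
- Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.
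- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Cousins, B. and Vempala, S. (2018). Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.* 47.
- Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.
- Grosse, R., Ghahramani, Z. and Adams, R. (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.
- Harrison, M. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika* 99.
- He, J. and Liu, S. (2026). Pseudo-marginal sampling for selective inference. arXiv:2611.13492.
- Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *J. Amer. Statist. Assoc.* 116.
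- Kivaranovic, D. and Leeb, H. (2024). A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.
- Lee, J., Sun, D., Sun, Y. and Taylor, J. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44.
- Liu, S. (2023). An exact sampler for inference after polyhedral model selection. arXiv:2308.10346.
- Liu, S. and Panigrahi, S. (2025). Flexible selective inference with flow-based transport maps. arXiv:2506.01150.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Neal, R. (2001). Annealed importance sampling. *Stat. Comput.* 11.
- Panigrahi, S., Fry, K. and Taylor, J. (2024). Exact selective inference with randomization. *Biometrika* 111. Numbering follows arXiv:2212.12940.
- Panigrahi, S. and Taylor, J. (2023). Approximate selective inference via maximum likelihood. *J. Amer. Statist. Assoc.* 118.
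- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.
- Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46.
- Zheng, Y. and Duan, L. (2023). Gibbs sampling using anti-correlation Gaussian data augmentation, with applications to L1-ball-type models. arXiv:2309.09371.

## Appendix: Proofs of technical results

We use four standard facts.

- **(F1)** If $R$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|R-\mathbb ER|>s)\le2e^{-s^2/(2L^2)}$ (Boucheron et al., 2013, Theorem 5.6).
- **(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, $N(\xi,I)$ restricted to a convex set has covariance at most $I$.
- **(F3)** If a smooth density $g$ on $\mathbb R$ satisfies $-(\log g)''\ge\kappa^2$, the increasing map carrying $N(0,1)$ to $g$ is $\kappa^{-1}$-Lipschitz (Caffarelli, 2000).
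- **(F4)** A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5).

### A.1 Proof of Theorem 3.1

Fix $y$. For $0\le i\le m$ and $v\in\mathcal K_y$, let
$$f_i(v)=\phi(x^*;\nu(y),A^{-1})\exp\Big\{-\rho^\top v-\frac12\|v\|^2+\frac i{2m}v^\top Bv\Big\}.$$
Then $\int f_0=h_0(y)$ and $f_m(v)=\phi(x^*+v;\nu(y),A^{-1})$.

As a function of $v$, the product $f_i(v)\phi(z-B_iv)$ is proportional to $\exp\{-\|v\|^2/2+(B_iz-\rho)^\top v\}$. Hence
$$f_i(v)\,\phi(z-B_iv)=\bar f_i(z)\,k_i(v\mid z)$$
for some $\bar f_i>0$, where $k_i(\cdot\mid z)$ is the density of $N(B_iz-\rho,I)$ truncated to $\mathcal K_y$.

For $d\sim N(0,I)$, the path (2) has density
$$\frac{f_0(v_0)}{h_0(y)}\prod_{i=1}^{m-1}\phi(z_i-B_iv_{i-1})\,k_i(v_i\mid z_i).$$
Jointly with $\mathcal A$, the path generated in steps 1 and 2 has sub-probability density
$$f_m(v_{m-1})\prod_{i=1}^{m-1}\phi(z_i-B_iv_i)\,k_i(v_{i-1}\mid z_i).$$
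The second density divided by the first is
$$h_0(y)\frac{f_m(v_{m-1})}{f_0(v_0)}\prod_{i=1}^{m-1}\frac{f_i(v_{i-1})}{f_i(v_i)}=h_0(y)\prod_{i=0}^{m-1}\frac{f_{i+1}(v_i)}{f_i(v_i)}=\hat h(y;d).$$
The map from $d$ to the path is a bijection, so (4) follows. Bayes' formula gives the conditional law of $y$.

In the Gaussian model, $T\sim N(\theta,1)$ is independent of $\Gamma$ before conditioning. Its density given $(\mathcal A,\Gamma,D)$ is therefore proportional to $\phi(t-\theta)\hat h(y(t);D)$. The probability integral transform gives uniformity.

Write $\mathbb E_0$ for expectation under $d\sim N(0,I)$. By (4), $\mathbb E_0\hat h(y;d)=h(y)\le1$. By Fubini's theorem, the denominator of $\mathcal P_m(\vartheta)$ is almost surely finite for all integers $\vartheta$, and hence for all real $\vartheta$. The conditional laws thus form a natural exponential family with positive densities on $\mathbb R$. This gives the continuity, strict monotonicity and limits. ∎

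### A.2 Concentration of the adjustment

**Lemma A.1.** *$\|\Psi(\xi,\zeta)-\Psi(\xi',\zeta')\|\le\|\xi-\xi'\|+\|\zeta-\zeta'\|$.*

*Proof.* The function $\mathcal I=\phi\circ\Phi^{-1}$ is concave on $[0,1]$ and vanishes at both ends. Put $u=\Phi(\zeta_k)$, $P_\pm=\Phi(l_k^\pm-\xi_k)$ and $P=(1-u)P_-+uP_+$. Then
$$\frac{\partial\Psi_k}{\partial\xi_k}=1-\frac{(1-u)\mathcal I(P_-)+u\,\mathcal I(P_+)}{\mathcal I(P)},\qquad\frac{\partial\Psi_k}{\partial\zeta_k}=\frac{(P_+-P_-)\,\mathcal I(u)}{\mathcal I(P)} .$$
Both lie in $[0,1]$ by concavity. For the second, note that $P$ is the average of $1,u,0$ with weights $P_-,\ P_+-P_-,\ 1-P_+$. ∎

Let $\Delta_y(d)=\log\{\hat h(y;d)/h(y)\}$. By (4), $\mathbb Q_y$ has density $e^{\Delta_y}\phi$.

**Lemma A.2.** *If $\varepsilon\le2^{-14}$, then for all $y,y'$,*
$$\mathbb E_0\,e^{|\Delta_y|/(8\sqrt\varepsilon)}\le16,\tag{5}$$
$$\mathbb E_y\,e^{|\Delta_{y'}|/(16\sqrt\varepsilon)}\le16.\tag{6}$$

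*Proof.* Let $R(d)=(m^{-1}\sum_iv_i^\top Bv_i)^{1/2}$, so that $\hat h=h_0e^{R^2/2}$.

*Step 1: $R$ is Lipschitz.* We have $\|B\|\le1-1/\gamma$. By Lemma A.1, the paths driven by $d$ and $d'$ satisfy $\|v_0-v_0'\|\le\|\zeta_0-\zeta_0'\|$ and
$$\|v_i-v_i'\|\le(1-1/\gamma)\|v_{i-1}-v_{i-1}'\|+\|g_i-g_i'\|+\|\zeta_i-\zeta_i'\| .$$
Young's convolution inequality gives $\sum_i\|v_i-v_i'\|^2\le2\gamma^2\|d-d'\|^2$. So $R$ is $L$-Lipschitz with $L^2=2\gamma^2/m$.

*Step 2: the mean of $R$.* Optimality of $x^*$ gives $\rho^\top v\ge0$ on $\mathcal K_y$. The closure of $\mathcal K_y$ contains $0$, so $\gamma^{-1/2}\mathcal K_y\subset\mathcal K_y$. Therefore
$$\int_{\mathcal K_y}e^{-\rho^\top v-v^\top Av/2}dv\le\int_{\mathcal K_y}e^{-\rho^\top v/\sqrt\gamma-\|v\|^2/(2\gamma)}dv\le\gamma^{p/2}\int_{\mathcal K_y}e^{-\rho^\top v-\|v\|^2/2}dv .$$
That is, $\mathbb E_0e^{R^2/2}=h/h_0\le\gamma^{p/2}$. By Jensen's inequality, $\bar R=\mathbb E_0R$ satisfies $\bar R^2\le p\log\gamma$.

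*Step 3: conclusion.* Put $G=(R-\bar R)/L$ and $W=(R^2-\bar R^2)/2$. By (F1), $\mathbb E_0e^{G^2/4}\le3$. Since $L^2\bar R^2\le2\varepsilon$ and $L^2\le2\varepsilon$,
$$|W|\le\sqrt{2\varepsilon}\,|G|+\varepsilon G^2\le\sqrt\varepsilon\,(1+2G^2).$$
Hence $\mathbb E_0e^{|W|/(8\sqrt\varepsilon)}\le3e^{1/8}\le4$. By Jensen's inequality, $|\log\mathbb E_0e^W|\le8\sqrt\varepsilon\log4$. As $\Delta_y=W-\log\mathbb E_0e^W$, this proves (5).

Finally, (5) gives $\mathbb E_0e^{2\Delta_y}\le16$, and (6) follows from the Cauchy–Schwarz inequality. ∎

### A.3 Proof of Theorem 3.2

**(a)** Write $\Delta=\Delta_y$ and $\Delta'=\Delta_{y'}$. Since $\mathbb E_0e^\Delta=\mathbb E_0e^{\Delta'}=1$, Taylor's theorem and (5) give
$$\mathrm{KL}(\mathbb Q_y\|\mathbb Q_{y'})=\mathbb E_0\{e^{\Delta'}-e^\Delta-e^\Delta(\Delta'-\Delta)\}\le\tfrac12\mathbb E_0\{(\Delta-\Delta')^2e^{\max(\Delta,\Delta')}\}\le C\varepsilon .$$
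The bound on mutual information follows from convexity of the divergence in its second argument.

**(b)** Fix $y$. Let $\pi_\vartheta^+$ and $\pi_\vartheta^-$ be $p_\vartheta$ conditioned on $(T,\infty)$ and on $(-\infty,T)$. Put
$$\ell=-\operatorname{logit}\mathcal P^*,\qquad Z_\pm(\vartheta)=\int e^{\Delta_{y(t)}}\,\pi_\vartheta^\pm(dt),\qquad\Xi=\log Z_+-\log Z_- .$$
Then $-\operatorname{logit}\mathcal P_m=\ell+\Xi$.

The map $z\mapsto e^{k|\log z|}=\max(z^k,z^{-k})$ is convex for $k\ge1$. So (5) and (6) remain true with $\log Z_\pm(\vartheta)$ in the exponent. The Cauchy–Schwarz inequality gives $\mathbb E_ye^{|\Xi(\vartheta)|/(32\sqrt\varepsilon)}\le16$, and Markov's inequality proves (b).

**(c)** We proceed in three steps.

*Step 1: the ideal pivot.* Let $\kappa_\pm$ be the mean of $|t-T|$ under $\pi^\pm_\vartheta$. Differentiation gives
$$\ell'=\kappa_++\kappa_-,\qquad\ell''=\operatorname{Var}(\pi^+_\vartheta)-\operatorname{Var}(\pi^-_\vartheta).$$
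By (F2), $p_\vartheta$ is log-concave, and so is the survival function $H$ of $|t-T|$ under $\pi_\vartheta^\pm$. Thus $H(s+s')\le H(s)H(s')$. Integrating over $s,s'>0$ gives $\operatorname{Var}(\pi_\vartheta^\pm)\le\kappa_\pm^2$, so $|\ell''|\le(\ell')^2$.

The inverse function $\psi=\ell^{-1}$ therefore satisfies
$$|\psi''|\le\psi',\qquad e^{-|s|}\le\psi'(u+s)/\psi'(u)\le e^{|s|}.\tag{7}$$
The endpoints of $\mathcal C^*$ are $\psi(u_0)$ for $u_0=\pm\log\{(2-\alpha)/\alpha\}$. Since $|u_0|\ge\log3$, (7) gives $|\mathcal C^*|\ge\frac89\psi'(u_0)$ for either sign.

*Step 2: the perturbation.* Since $\mathbb E_0Z_\pm=1$,
$$\mathbb E_y\log Z_\pm=\mathbb E_0\{(e^{\Delta_y}-1)\log Z_\pm\}+\mathbb E_0\{\log Z_\pm-Z_\pm+1\}.$$
By (5) and its version for $\log Z_\pm$, both terms are at most $C\varepsilon$ in absolute value. Hence $|\mathbb E_y\Xi(\vartheta)|\le C\varepsilon$.

Next, with $\bar t_\pm$ the mean of $\pi^\pm_\vartheta$,
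$$(\log Z_\pm)'=Z_\pm^{-1}\int(t-\bar t_\pm)(e^{\Delta_{y(t)}}-1)\,\pi^\pm_\vartheta(dt).$$
In $L^4(\mathbb Q_y)$, (6) gives $\|Z_\pm^{-1}\|_4\le C$ and $\|e^{\Delta_{y(t)}}-1\|_4\le C\sqrt\varepsilon$. Also $\int|t-\bar t_\pm|\,d\pi^\pm_\vartheta\le2\kappa_\pm$. The inequalities of Hölder and Minkowski now give $\|\Xi'\|_2\le C\sqrt\varepsilon\,\ell'$.

So the process $\tilde\Xi(u)=\Xi(\psi(u_0+u))$ satisfies $\|\tilde\Xi'(u)\|_2\le C\sqrt\varepsilon$ for all $u$.

*Step 3: the endpoints.* The corresponding endpoint of $\mathcal C_m$ is $\psi(u_0+V)$, where $V$ is the root of the increasing function $u\mapsto u+\tilde\Xi(u)$. For $s>0$, $V\ge s$ implies $\tilde\Xi(s)\le-s$, and $V\le-s$ implies $\tilde\Xi(-s)\ge s$. By (b),
$$\mathbb Q_y(|V|\ge s)\le32e^{-s/(32\sqrt\varepsilon)},\qquad\text{so}\qquad\mathbb E_y(V^2e^{2|V|})\le C\varepsilon .$$
Since $V=-\tilde\Xi(V)$, Step 2 gives
$$|\mathbb E_yV|\le|\mathbb E_y\tilde\Xi(0)|+\int_{\mathbb R}\|\tilde\Xi'(u)\|_2\,\mathbb Q_y(|V|\ge|u|)^{1/2}du\le C\varepsilon .$$
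By (7), the error $\psi(u_0+V)-\psi(u_0)$ is at most $\psi'(u_0)|V|e^{|V|}$ in absolute value. It differs from $\psi'(u_0)V$ by at most $\psi'(u_0)V^2e^{|V|}$. Its mean is thus at most $C\varepsilon\psi'(u_0)$ in absolute value, and its root mean square is at most $C\sqrt\varepsilon\,\psi'(u_0)$. With Step 1, this proves (c).

**(d)** Given $\mathcal A$, the laws with $\theta=\vartheta$ form a full exponential family with complete sufficient statistic $\Gamma$. The competing test therefore has size $\alpha$ given $(\mathcal A,\Gamma)$. By the Neyman–Pearson lemma, it is no more powerful than $\{\mathcal P^*(\vartheta)>1-\alpha\}$. It suffices to compare our test with this one, conditionally on $\Gamma$.

Let $F$ be the distribution function of $p_\vartheta$. Put $u(t)=\operatorname{logit}F(t)-\operatorname{logit}(1-\alpha)$, and define $t_i$ by $u(t_i)=i$. Let $\chi(t)$ be the probability that the two tests disagree when $T=t$. It does not depend on $\theta$, and $\chi(t)\le16e^{-|u(t)|/(32\sqrt\varepsilon)}$ by (b).

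The likelihood ratio $\Lambda=p_\theta/p_\vartheta$ is increasing and convex. Both tests have size $\alpha$, so their powers differ by
$$\int|\Lambda(t)-\Lambda(t_0)|\,\chi(t)\,p_\vartheta(t)\,dt .\tag{8}$$
The range $t>t_1$ contributes at most $16e^{-1/(32\sqrt\varepsilon)}\le C\varepsilon$.

For $t\le t_1$, note that $p_\vartheta\circ F^{-1}$ is concave, because $p_\vartheta$ is log-concave. If $I_0$ is its value at $1/2$, then
$$2I_0\min(F,1-F)\le p_\vartheta\le2I_0 .$$
It follows that $u'\ge2I_0$ and $t_2-t_1\ge1/(C_\alpha I_0)$. Also $\Lambda(t_2)\le1/\{1-F(t_2)\}\le C_\alpha$. By convexity, $\Lambda'(t)\le\Lambda(t_2)/(t_2-t_1)\le C_\alpha I_0$ for $t\le t_1$. Hence $|\Lambda(t)-\Lambda(t_0)|\le C_\alpha|u(t)|$ on this range.

Under $p_\vartheta$, the variable $u(T)$ is logistic, with density at most $1/4$. The remaining part of (8) is therefore at most
$$C_\alpha\int|u|\,e^{-|u|/(32\sqrt\varepsilon)}du\le C_\alpha\varepsilon .$$
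Replacing $c$ by $-c$ treats the case $\theta<\vartheta$. ∎

### A.4 Proof of Corollary 3.3

Let $\Pi$ be the projection onto the span of $X_{\mathcal E}$. The vector $O=(X_{\mathcal E}^\top X_{\mathcal E})^{-1}(X_{\mathcal E}^\top\tilde y-\lambda\mathcal S)$ is a function of $\Pi\tilde y$, and its precision matrix given $y$ is $X_{\mathcal E}^\top X_{\mathcal E}/\tau^2$. The inactive KKT conditions involve only $(I-\Pi)\tilde y$, which is independent of $O$ given $y$.

The probability of the inactive conditions therefore multiplies both $h(y)$ and the right side of (4), and it cancels from $\mathbb Q_y$. It depends only on $(I-\Pi)y$, so it is constant along $y(t)$ and cancels from both pivots. The proofs above now apply to $O$. ∎

### A.5 Proof of Theorem 3.4

For a smooth density $g$ and $T\sim g$, consider the equal-tailed interval for the natural parameter $u$ of the family $g_u(t)\propto e^{ut}g(t)$. Let $\mathcal L$ be its length divided by $2\Phi^{-1}(1-\alpha/2)$.

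**Lemma A.3.** *(i) If $-(\log g)''\ge\kappa^2$, then $\mathcal L\ge\kappa$.*

*(ii) Let $g^{(q)}$ be the density of $T$ given a $\sigma$-field $\mathcal G_q$, with $1\le-(\log g^{(q)})''\le K$ for a constant $K$. If $-(\log g^{(q)})''(T)\to\kappa^2$ in probability on a sequence of events in $\mathcal G_q$, then $\mathcal L\to\kappa$ in probability on these events.*

*Proof.* (i) Let $F_u$ be the distribution function of $g_u$, let $G\sim N(0,1)$, and put $s=\Phi^{-1}(F_u(t))$. By (F3), $G/\kappa-F_u^{-1}(\Phi(G))$ is nondecreasing in $G$. Hence
$$-\partial_uF_u(t)=\operatorname{Cov}\{F_u^{-1}(\Phi(G)),1(G>s)\}\le\operatorname{Cov}\{G/\kappa,1(G>s)\}=\phi(s)/\kappa .$$
So $\Phi^{-1}(F_u(t))$ is $\kappa^{-1}$-Lipschitz in $u$, which proves (i).

(ii) By bounded convergence, $\int|(\log g^{(q)})''+\kappa^2|\,g^{(q)}\to0$ in probability on the given events. Passing to subsequences, it suffices to treat deterministic densities with this property. Translate each so that its mode is $0$. Then
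$$(2\pi)^{-1/2}e^{-Kt^2/2}\le g^{(q)}(t)\le(K/2\pi)^{1/2}e^{-t^2/2}.$$
The lower bound shows that $(\log g^{(q)})''\to-\kappa^2$ in $L^1$ on compact sets. With the upper bound, $g^{(q)}$ and each fixed tilt converge in total variation to $N(0,\kappa^{-2})$ and its tilt. By monotonicity in $u$, the endpoints converge uniformly for $T$ in compact sets. Finally, $T$ is tight, and the limiting family has $\mathcal L=\kappa$. ∎

*Proof of Theorem 3.4.* Let $\mathcal G$ denote the conditioning information for the ideal pivot or for a line pivot. The density of $T$ given $\mathcal G$ is
$$g(t)\propto\phi(t-\theta)\int\exp\{-\|\tilde y-\Gamma-t\bar c\|^2/(2\tau^2)\}\,d\tilde y ,$$
where the integral is over the selection polyhedron or over a chord of it. Put $Y=\bar c^\top\tilde y/\tau$. Differentiating twice gives
$$-(\log g)''(t)=1+\tau^{-2}\{1-\mathcal V(t)\},\qquad\mathcal V(t)=\operatorname{Var}(Y\mid T=t,\mathcal G).\tag{9}$$
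By (F2), $\mathcal V\le1$. For a line pivot, $\mathcal V\le a_0^2$, where $a_0=\bar c^\top a$.

*Step 1: the selected model.* Write $\delta=r/\sqrt q$ and $M=(\log q)^{1/4}$. By the KKT conditions, the residual $\hat e=\tilde y-X\hat b$ satisfies $|\hat e_k|\le\lambda$ for $k\ge2$, and $\sqrt{1-r^2}\,|\hat e_1|\le\lambda(1+r\sqrt q)$. Also
$$\hat e_1=\tilde y_1-\mu_1-\sqrt{1-r^2}\,(\hat b_1-q).$$
So, with probability tending to one, $\delta|\hat b_1-q|$ is bounded by a constant. We work on this event. For large $q$ it implies $\hat b_1>q/2$.

Let $E'=E\setminus\{1\}$ and $J=\{k\in E':S_k=1,\ |y_k-\mu_k|\le M/4\}$. For $k\ge2$, $\hat b_k$ is the soft-thresholded value of $\tilde y_k-\delta\hat b_1$, and $\mu_k=\delta q+M$. For large $q$, every such $k$ with $|y_k-\mu_k|\le M/4$ and $|\tilde y_k-\mu_k|\le M/4$ therefore lies in $J$. Hence $|J|/q\to1$ in probability.

The vectors $\bar c$ and $e_k$, $k\in E'$, form an orthonormal basis of the span of $X_E$. Moreover,
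$$\|c\|^2=(1-\delta^2|E'|)^{-1}\le(1-r^2)^{-1},$$
and $\|c\|^2$ tends to this bound in probability. For fixed $(E,S)$, the active solution is
$$O_1=O_1(Y)=\tau\|c\|Y+\text{constant},\qquad O_k=\tilde y_k-\delta O_1-\lambda S_k .$$

Put $\xi_k(s)=[S_k\{y_k-\delta O_1(s)\}-\lambda]/\tau$. Given $(y,E,S)$, the density of $Y$ at $s$ is proportional to
$$\phi(s-T/\tau)\,1\{O_1(s)>0\}\prod_{k\in E'}\Phi(\xi_k(s)).\tag{10}$$
Given $Y$ as well, the variables $S_kO_k/\tau$ are independent, with laws $N(\xi_k(Y),1)$ truncated to $(0,\infty)$. For large $q$ and $|s-Y|\le q^{1/4}$, we have $O_1(s)>0$ and
$$M/(2\tau)\le\xi_k(s)\le2M/\tau\qquad(k\in J).\tag{11}$$

*Step 2: the ideal interval.* The negative second derivative of the logarithm of (10) is
$$1-\delta^2\|c\|^2\sum_{k\in E'}(\log\Phi)''(\xi_k(s)).$$
The function $-(\log\Phi)''$ takes values in $(0,1)$ and vanishes at $+\infty$. By (11) and $|J|/q\to1$, the display is $1+o_P(1)$ uniformly on $|s-Y|\le q^{1/4}$. It is at least $1$ on the whole support, so $Y$ lies within $O_P(1)$ of the mode.

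Centered at its mode, the density (10) therefore converges in probability to $\phi$, under a Gaussian envelope. Hence $\mathcal V(T)\to1$. By (9) and Lemma A.3(ii), the ratio for $\mathcal C^*$ tends to $1$. Part (c) follows from Corollary 3.3 and Theorem 3.2(c), since $\gamma\le(1+r)/(1-r)$.

*Step 3: short chords.* Moving $\tilde y$ by $\tau sa$ changes $O_k/\tau$ by $s\omega_k$, where $\omega_k=a_k-\delta\|c\|a_0$ for $k\in E'$. The norm $\|\omega\|_2$ is bounded. Fix $\eta\in(0,r)$, and consider the event
$$\mathcal B=\{\|\omega\|_1\ge\eta\sqrt q\}\in\mathcal G .$$
On $\mathcal B$, outside an event of vanishing probability, the Cauchy–Schwarz inequality gives $\sum_{k\in J}|\omega_k|\ge\eta\sqrt q/2$.

By (11), for $k\in J$ the conditional density of $O_k/\tau$ on $(0,1)$ is at least $\phi(2M/\tau)=q^{-o(1)}$. The conditional probability that $O_k/\tau>q^{-1/4}|\omega_k|$ for all $k\in J$ is thus at most $\exp(-q^{1/4-o(1)})$. So on $\mathcal B$, outside an event of vanishing probability, $a^\top\tilde y/\tau$ lies within $q^{-1/4}$ of an end of its range on the chord.

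Given $(T,\mathcal G)$, this variable is log-concave. If $\varsigma^2$ is its conditional variance, (F4) bounds the conditional probability of such proximity by $2q^{-1/4}/\varsigma$. Hence $\mathcal V(T)=a_0^2\varsigma^2\to0$ in probability on $\mathcal B$. By (9) and Lemma A.3(ii), the ratio tends to $\sqrt{1+\tau^{-2}}$ on $\mathcal B$.

For $a=\bar c$ we have $\|\omega\|_1=\delta\|c\||E'|\ge r|E'|/\sqrt q$, so $\mathbb P(\mathcal B)\to1$. This proves (a).

*Step 4: the remaining directions.* Outside $\mathcal B$,
$$\sqrt{1-a_0^2}\ge q^{-1/2}\Big|\sum_{k\in E'}a_k\Big|\ge\frac{r|a_0|}{\sqrt{1-r^2}}-\eta-o_P(1).$$
Multiplying by $\sqrt{1-r^2}$ and squaring gives $1-a_0^2\ge r^2-2\eta-o_P(1)$. By (9) and Lemma A.3(i), the squared ratio is at least $1+\tau^{-2}(r^2-2\eta)-o_P(1)$ outside $\mathcal B$. Since $\eta$ is arbitrary, this and Step 3 prove (b). ∎

### A.6 Proof of Proposition 4.1

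For $m=1$, the proof of (4) does not use $B\succeq0$. By (4), jointly with $\mathcal A$, the vector $\Phi(D)$ has density $\hat h(y;\Phi^{-1}(u))$ on $(0,1)^p$. Summing over the $N^p$ preimages shows that $D_N$ has density $\bar h(y;\cdot)$. The rest of Section A.1 applies unchanged.

Let $f(u)=\hat h(y;\Phi^{-1}(u))/h_0(y)=\exp(v_0^\top Bv_0/2)$. Since $B\preceq0$, this function takes values in $(0,1]$ and is log-concave in $v_0$. The $k$th coordinate of $v_0$ is an increasing function of $u_k$ alone. So, as a function of any one $u_k$, the superlevel sets of $f$ are intervals.

The fraction of an $N$-point equispaced grid that falls in an interval differs from the interval's length by at most $1/N$. Integrating over the levels and treating one coordinate at a time gives $|\bar h-h|\le h_0\,p/N$.

Finally, $A\preceq\gamma I$, and the scaling argument of Lemma A.2 gives
$$\int_{\mathcal K_y}e^{-\rho^\top v-v^\top Av/2}dv\ge\int_{\gamma^{-1/2}\mathcal K_y}e^{-\sqrt\gamma\rho^\top v-\gamma\|v\|^2/2}dv=\gamma^{-p/2}\int_{\mathcal K_y}e^{-\rho^\top v-\|v\|^2/2}dv .$$
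Thus $h\ge\gamma^{-p/2}h_0$, and the bound follows. ∎
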